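\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cmin}{\chi^2_{\mathrm{min}}}
\newcommand{\cbar}{\bar\chi^2_{\mathrm{min}}}
\newcommand{\op}{o_{\mathrm{p}}(1)}
\newtheorem{propos}{Proposition}

\begin{document}

\title{The parameter goodness-of-fit without best-fit points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the theorem of Maltoni and Schwetz that the
  parameter goodness-of-fit statistic has a $\chi^2$-distribution with
  $\sum_r P_r-P$ degrees of freedom. It covers both the exact statement
  for linear models with Gaussian data and the large sample statement
  for non-linear models with non-Gaussian data. Each $\chi^2$-minimum
  is treated as a squared distance, so best-fit parameters never enter.
  The argument consists of a difference quotient, the triangle
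  inequality and the choice of one orthonormal basis. We also show that
  its regularity condition holds whenever the original derivation is
  valid, and that it cannot be weakened for the individual data sets.
\end{abstract}

\maketitle

\section{Introduction}

A combined fit to several experiments is meaningful only if they agree
on the parameters which they share. The \emph{parameter
goodness-of-fit} (PG), introduced in Ref.~\cite{MSTV}, measures this
agreement by comparing the $\chi^2$-minimum of the combined fit with the
sum of the separate minima. Maltoni and Schwetz~\cite{MS} showed that
the difference has a $\chi^2$-distribution with $\sum_rP_r-P$ degrees of
freedom (d.o.f.), where data set $r$ constrains $P_r$ combinations of
the $P$ parameters. This holds exactly for linear models with Gaussian
data, and under regularity conditions in the large sample limit.

The derivation in Ref.~\cite{MS} linearizes the equations for every
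best-fit point, diagonalizes a matrix for each data set, and builds from
the eigenvectors an auxiliary least squares problem, which is then
treated in the same way. Convergence of the best-fit points is quoted
from Ref.~\cite{cramer}. In cosmology the statistic has been analyzed as
a quadratic form built from explicit projection
matrices~\cite{RH,RZH}, but within the Gaussian linear model. One can
also give each data set its own copy of the parameters and regard the PG
as a test of nested hypotheses, as is done for related statistics in
Refs.~\cite{RZH,CLMS}. The limit then follows from the theorems of
Wilks~\cite{wilks} or Chernoff~\cite{chernoff}; see also
Refs.~\cite{drton,SXZ}. This is quick to say, but the work lies in the
quoted theorem, whose standard proof needs consistency of the estimators
and a local expansion of the likelihood (Theorem~16.7 of
Ref.~\cite{vdV}).

In this note we prove the exact and the asymptotic statement together,
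using none of these results. We never ask where a minimum is located, or
even whether it is attained. This removes the consistency proof, the
normal equations and the matrix algebra, and data sets which leave some
parameters undetermined need no special treatment.

The underlying ideas are classical. The basis in
Sec.~\ref{sec:pg} is that of the canonical form of a linear
hypothesis~\cite{kolo}, and we claim no novelty for the linear case.
Approximating a model by a tangent cone is due to
Chernoff~\cite{chernoff}. The closest earlier treatments in terms of
distances are Lemma~7.13 of Ref.~\cite{vdV} and Sec.~2 of
Ref.~\cite{drton}. Our point is that for the PG a few lines of this
geometry replace the whole estimation theory, with no loss of
generality.

Sec.~\ref{sec:setup} fixes the notation and the assumptions, and
Sec.~\ref{sec:proof} contains the proof. In Sec.~\ref{sec:disc}, on
which the proof does not depend, we examine whether the assumptions can
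be relaxed. Sec.~\ref{sec:concl} is a summary.

\section{The goodness-of-fit statistics}
\label{sec:setup}

\subsection{Definitions}

We have $D$ independent data vectors $\nu^r\in\R^{N_r}$, with
$N=\sum_rN_r$ components in all, and predictions $\mu^r(\theta)$ for
$\theta\in\Theta\subset\R^p$. The true value $\theta^0$ is an interior
point of $\Theta$ at which the $\mu^r$ are differentiable. We write the
known, positive definite covariance matrices as $S_r=\Sigma_r/n$. Here
$n$ is the sample size, and $\Sigma_r$ and $\mu^r$ do not depend on
it.\footnote{Event numbers take this form after division by $n$, which
leaves every $\chi^2$ unchanged. Fixed ratios between the sample sizes
are absorbed in the $\Sigma_r$. If no limit is taken one may put $n=1$.}
Let
\begin{equation}
  x_r=\sqrt n\,\Sigma_r^{-1/2}\,[\nu^r-\mu^r(\theta^0)]\,,\qquad
  f_r(\theta)=\Sigma_r^{-1/2}\,[\mu^r(\theta)-\mu^r(\theta^0)]\,,
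\end{equation}
and stack these into vectors $x=(x_1,\dots,x_D)$ and
$f=(f_1,\dots,f_D)$ in $\R^N$. The usual $\chi^2$-functions are then
\begin{equation}\label{eq:chi2}
  \chi^2_r(\theta)=|x_r-\sqrt n\,f_r(\theta)|^2\,,\qquad
  \chi^2(\theta)=\sum_r\chi^2_r(\theta)=|x-\sqrt n\,f(\theta)|^2\,.
\end{equation}
The standard goodness-of-fit uses $\cmin$, and the PG uses
\begin{equation}
  \cbar=\cmin-\sum_r\chi^2_{r,\mathrm{min}}\,.
\end{equation}
All minima are taken over $\Theta$ and are understood as infima.

For the combined fit we define the set of predictions, the Jacobian, its
range and its rank:
\begin{equation}
  M=f(\Theta)\,,\qquad
  B=\left.\frac{\partial f}{\partial\theta}\right|_{\theta^0},\qquad
  V=\{Bh:h\in\R^p\}\,,\qquad P=\dim V\,.
\end{equation}
Note that $0\in M$. The same objects for $f_r$ are called $M_r$, $B_r$,
$V_r$ and $P_r$. These are the ranks used in Ref.~\cite{MS}, where
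redundant parameters are first removed so that $P=p$. Finally,
$d(y,A)=\inf_{a\in A}|y-a|$ is the distance from a point to a set, and
$\op$ denotes a term which tends to zero in probability.

\subsection{Assumptions}
\label{sec:assume}

The theorem concerns two cases.

\emph{Exact case.} We have $\Theta=\R^p$, the $\mu^r$ are linear in
$\theta$ up to a constant, and each $x_r$ is standard normal.

\emph{Large sample case.} As $n\to\infty$, each $x_r$ converges in
distribution to a standard normal vector. The combined fit satisfies the
\emph{tangency condition}
\begin{equation}\label{eq:T}
  d(m,V)=o(|m|)\qquad\text{as } m\to0 \text{ in } M\,,
\end{equation}
and so does each individual fit, with $M_r,V_r$ in place of $M,V$.

By independence of the data sets, $x$ is standard normal in the first
case and converges in distribution to a standard normal vector in the
second.

Condition~\eqref{eq:T} follows from the usual requirement that a fit of
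rank $P$ determine $P$ combinations of the parameters. To be precise,
call a fit \emph{regular} if $f(\theta)=g(\phi(\theta))$, where
$\phi:\Theta\to\R^P$ vanishes and is differentiable at $\theta^0$, $g$
has a derivative $G$ at $0$, and $f(\theta)\to0$ forces
$\phi(\theta)\to0$. Since $B=G\phi'(\theta^0)$ has rank $P$, the matrix
$G$ is injective with range $V$. Hence $f=G\phi+o(|\phi|)$ gives both
$|\phi|=O(|f|)$ and $d(f,V)=o(|\phi|)$, and Eq.~\eqref{eq:T} follows.
The same applies to each individual fit.

\section{The distribution of $\cbar$}
\label{sec:proof}

\subsection{A single fit}

\begin{propos}\label{prop:one}
  In the exact case $\cmin=d(x,V)^2$ and
  $\chi^2_{r,\mathrm{min}}=d(x_r,V_r)^2$. In the large sample case the
  same relations hold up to $\op$.
\end{propos}

The argument is the same for all fits, so we omit the index $r$. By
Eq.~\eqref{eq:chi2}, $\cmin=d(x,\sqrt n\,M)^2$. In the exact case
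$\sqrt n\,M=V$ and we are done.

In the large sample case fix a point $y$. Every $Bh\in V$ is the limit
of the points $\sqrt n\,f(\theta^0+h/\sqrt n)$ of $\sqrt n\,M$, so
\begin{equation}\label{eq:upper}
  \limsup_{n\to\infty}\,d(y,\sqrt n\,M)\le d(y,V)\,.
\end{equation}
For the opposite bound let $\epsilon>0$ and $u\in\sqrt n\,M$. If
$|u|>2|y|$, then $|y-u|\ge|y|\ge d(y,V)$. If $|u|\le2|y|$, then
Eq.~\eqref{eq:T} with $m=u/\sqrt n$ gives $d(u,V)\le\epsilon$ for all
$n$ beyond a threshold independent of $u$, and the triangle inequality
gives $|y-u|\ge d(y,V)-\epsilon$. Thus $d(y,\sqrt n\,M)\to d(y,V)$.

Distance functions are $1$-Lipschitz, so this convergence, and that of
the squares, is uniform on bounded sets of $y$. Since $x$ is bounded in
probability, the claim follows. \hfill$\Box$

\subsection{The parameter goodness-of-fit}
\label{sec:pg}

\begin{propos}[Maltoni and Schwetz]\label{prop:pg}
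  Let $P_c=\sum_rP_r-P$. In the exact case $\cbar$ has a
  $\chi^2$-distribution with $P_c$ d.o.f., and in the large sample case
  it converges to this distribution. (For $P_c=0$ this is the point mass
  at zero.)
\end{propos}

The subspace $W=V_1\times\dots\times V_D$ of $\R^N$ has dimension
$P+P_c$ and satisfies $d(x,W)^2=\sum_rd(x_r,V_r)^2$. It contains $V$,
because $Bh=(B_1h,\dots,B_Dh)$. Take an orthonormal basis of $V$, extend
it to $W$ and then to $\R^N$, and let $z_1,\dots,z_N$ be the coordinates
of $x$ in this basis. By Proposition~\ref{prop:one}, $\cbar$ equals,
exactly or up to $\op$,
\begin{equation}\label{eq:main}
  d(x,V)^2-d(x,W)^2
  =\sum_{i>P}z_i^2-\sum_{i>P+P_c}z_i^2
  =\sum_{i=P+1}^{P+P_c}z_i^2\,.
\end{equation}
The standard normal density depends only on $|x|$, so $z$ is standard
normal too, exactly or in the limit. The right-hand side is therefore a
sum of $P_c$ squares of independent standard normal variables, or
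converges in distribution to one. A term $\op$ does not affect this
limit. \hfill$\Box$

\section{Examples and discussion}
\label{sec:disc}

\subsection{A data set whose rank drops}

Evaluating the ranks at $\theta^0$, as Ref.~\cite{MS} prescribes when
they are not constant, does not by itself ensure the result. Take three
single Gaussian measurements with variance $1/n$ and predictions
$\theta$, $\theta$ and $\theta^3$, where $\Theta=\R$ and the true value
is zero. Then $P_c=1+1+0-1=1$. Each measurement alone is fitted
perfectly, so $\cbar=\cmin$. The combined fit is regular with $N=3$ and
$P=1$, and by Proposition~\ref{prop:one} the limit has two d.o.f.\
instead of one. Here Eq.~\eqref{eq:T} fails for the third data set,
which has $M_3=\R$ and $V_3=\{0\}$. For a numerical study of departures
from the $\chi^2$-distribution in oscillation models see
Ref.~\cite{hardin}.

\subsection{Necessity of the tangency condition}

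Ref.~\cite{MS} does not list its regularity conditions, but it applies
the derivation of the standard goodness-of-fit to each individual fit
and to the combined one. Part (i) below shows that any conditions which
justify this in the limit $n\to\infty$ imply ours.

\begin{propos}\label{prop:nec}
  Assume the large sample case, except for the tangency conditions.
  (i)~The minimum $\cmin$ converges to a $\chi^2$-distribution with
  $N-P$ d.o.f.\ if and only if Eq.~\eqref{eq:T} holds, and likewise for
  each individual fit.
  (ii)~If the combined fit satisfies Eq.~\eqref{eq:T}, then $\cbar$
  converges to a $\chi^2$-distribution with $P_c$ d.o.f.\ if and only if
  every individual fit satisfies it.
\end{propos}

Sufficiency follows from Sec.~\ref{sec:proof}, where we saw that
$d(x,V)^2=\sum_{i>P}z_i^2$. If Eq.~\eqref{eq:T} fails, there are
non-zero $m_k\in M$ with $m_k\to0$ and $m_k/|m_k|\to e\notin V$. For
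$n_k=\lceil|m_k|^{-2}\rceil$ we have $\sqrt{n_k}\,m_k\to e$. Together
with Eq.~\eqref{eq:upper}, which did not use tangency, this gives
\begin{equation}
  \limsup_{k\to\infty}\,d(y,\sqrt{n_k}\,M)\le
  \rho(y)\equiv\min\{d(y,V),\,|y-e|\}\,.
\end{equation}
By the Lipschitz property the bound is uniform on bounded sets, so
$\cmin\le\rho(x)^2+\op$ along $n_k$. Now $\rho(y)\le d(y,V)$, with
strict inequality near $e$. For standard normal $y$ the mean of
$\rho(y)^2$ is therefore below $N-P$, and so is the mean of any limiting
distribution of $\cmin$. This proves (i).

For (ii) apply this bound to a data set which violates tangency. The
other data sets obey $\chi^2_{r,\mathrm{min}}\le d(x_r,V_r)^2+\op$ by
Eq.~\eqref{eq:upper}, while $\cmin=d(x,V)^2+\op$. Hence any limiting
distribution of $\cbar$ has mean greater than
$(N-P)-\sum_r(N_r-P_r)=P_c$. \hfill$\Box$

\subsection{Further remarks}

({\it a}) The coordinates $z_i$ fall into three blocks, of lengths $P$,
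$P_c$ and $N-P-P_c$. In the exact case their sums of squares are
$\chi^2(\theta^0)-\cmin$, $\cbar$ and $\sum_r\chi^2_{r,\mathrm{min}}$.
These are thus independent $\chi^2$-variables, and the same holds in the
large sample limit. For $D=1$ this is Proposition~1 of Ref.~\cite{MS}.

({\it b}) It is enough that $nS_r\to\Sigma_r$ in probability, so the
covariances may be estimated from the data. Each function in
Eq.~\eqref{eq:chi2} then changes by a factor between $1-\epsilon$ and
$1+\epsilon$, with $\epsilon=\op$ independent of $\theta$. The original
minima are at most $|x_r|^2$ and $|x|^2$, so $\cbar$ changes by at most
$2\epsilon|x|^2=\op$.

({\it c}) If the sample sizes grow at unrelated rates, the theorem can
fail even for regular fits. Take three Gaussian measurements of $a$,
$a+b^2$ and $b$, with true values $a=b=0$ and standard deviations
$\sigma^3$, $\sigma^3$ and $\sigma$. Then $P_c=1$ and the individual
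minima vanish. Let $x_1,x_2,x_3$ be the standardized errors,
$s=(x_2-x_1)/\sqrt2$ and $v=b/\sigma$. Minimizing over $a$ gives
\begin{equation}
  \cbar=\min_v\left[\Big(s-\frac{v^2}{\sqrt2\,\sigma}\Big)^2
  +(x_3-v)^2\right]
  \;\longrightarrow\;\min(s,0)^2+x_3^2\qquad(\sigma\to0)\,,
\end{equation}
because $v$ is forced to zero while $v^2/\sigma$ can take any
non-negative value. The limit has mean $3/2$ instead of $1$.

({\it d}) Arbitrary rates, $S_r=\Sigma_r/n_r$ with all $n_r\to\infty$,
are allowed if each individual fit is regular with $\phi_r$ linear in
$h=\theta-\theta^0$. This is the situation when each data set determines
a subset of the parameters. Indeed, we then have
$f_r-B_rh=o(|\phi_r|)$, where $|\phi_r|=O(|B_rh|)$, and also
$|\phi_r|=O(|f_r|)$ as $f_r\to0$. Let $\Lambda$ multiply block $r$ by
$\sqrt{n_r}$. It follows that $\Lambda f-\Lambda Bh\to0$ uniformly
wherever either term obeys a fixed bound. Moreover, bounded points of
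$\Lambda V$ can be written as $\Lambda Bh$ with $h\to0$, so that
$\theta^0+h\in\Theta$. Only points of norm at most $2|y|$ affect the
distance from $y$, and hence $d(y,\Lambda M)-d(y,\Lambda V)\to0$
uniformly on bounded sets. Now Eq.~\eqref{eq:main} applies with
$\Lambda V\subset W$ in place of $V$. The basis depends on the $n_r$,
but by compactness of the orthogonal group $z$ still converges to a
standard normal vector.

\section{Conclusions}
\label{sec:concl}

The PG statistic is the difference between the squared distances from
the data to two nested sets: the predictions with common parameters, and
the predictions with separate parameters for each data set. In a linear
model these sets are subspaces of dimensions $P$ and $\sum_rP_r$, and in
the large sample limit they may be replaced by such subspaces. The
theorem of Ref.~\cite{MS} then amounts to counting the coordinates which
belong to the larger subspace and not to the smaller one. No property of
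the best-fit parameters is needed. Beyond differentiability at the true
point, the model only has to satisfy the tangency
condition~\eqref{eq:T}, which is exactly the condition for the standard
goodness-of-fit of each fit to have its usual limit.

\end{document}
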